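\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bbox}{\hfill$\Box$\medskip}
\newcommand{\proof}{\noindent{\it Proof:} }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\bf\Large Normal approximation over convex sets and in the $L^1$ metric for negatively associated arrays, with applications to random fields}
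\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\{\xi_{i,j}\}$ be a negatively associated array of mean zero, square integrable variables whose $p$ column sums have variance 1, and let $\bS$ be the vector of these sums. Put $\beta=\sum_{i,j}\E\min(\xi_{i,j}^2,|\xi_{i,j}|^3)$, and let $\delta$ be the sum of the absolute covariances of distinct entries. For $\bZ$ standard normal in $\R^p$ we prove
\[
d_1(\bS,\bZ)\le 3.2\beta+3.4\delta\qquad\mbox{and}\qquad d_c(\bS,\bZ)\le(9+\log p)(70\beta+40\delta),
\]
where $d_1$ is the Wasserstein distance for the $L^1$ norm and $d_c$ is the distance over convex sets. The first bound has optimal order in every dimension, and the second is optimal up to the factor $\log p$. Wiroonsri's multivariate bound required bounded entries and three times differentiable test functions, and had constants polynomial in $p$. Our main tool is a Lipschitz solution of the first order Stein equation for the indicator of a convex polyhedron. We give an application to second order stationary random fields.
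\end{abstract}

\section{Introduction}

In this paper we strengthen both main theorems of Wiroonsri \cite{Wir18} on normal approximation under negative association. We use two distances. For $h:\R^p\to\R$, let $\Lip(h)$ be the Lipschitz constant of $h$ for the norm $|x|_1=\sum_j|x_j|$. Thus $\Lip(h)\le 1$ means that $h$ is 1-Lipschitz in each variable separately. For random vectors $\bX$ and $\bY$ in $\R^p$, the $L^1$ distance and the convex distance between their laws are
\[
d_1(\bX,\bY)=\sup_{\Lip(h)\le1}|\E h(\bX)-\E h(\bY)|,\qquad
d_c(\bX,\bY)=\sup_{A}|P(\bX\in A)-P(\bY\in A)|,
\]
where $A$ runs over the convex Borel sets. The first dominates the Euclidean Wasserstein distance, and the second dominates the Kolmogorov distance. We write $|\cdot|_\infty$ for the supremum norm of a function, vector or matrix, and $[m]=\{1,\ldots,m\}$.

Following \cite{JP83}, a family $\{\xi_a\}$ is \textit{negatively associated} if
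\[
\Cov\big(f(\xi_a,a\in A),g(\xi_b,b\in A')\big)\le0
\]
whenever $A$ and $A'$ are disjoint finite sets, $f$ and $g$ are nondecreasing in each variable, and the covariance exists. The property passes to nondecreasing functions of disjoint subfamilies and to unions of independent families \cite{JP83}.

Our setting is the following.
\begin{itemize}
\item[(H)] The variables $\xi_a$, $a=(i,j)\in[m]\times[p]$, are negatively associated and square integrable with mean zero, and each column sum $S_j=\sum_i\xi_{i,j}$ has variance 1.
\end{itemize}
Any positive variances can be brought to 1 by rescaling the columns. Let $\bS=(S_1,\ldots,S_p)$, $\Sigma=\Var(\bS)$, $\bZ\sim\mathcal N(0,I_p)$ and $\bZ_\Sigma\sim\mathcal N(0,\Sigma)$. With $\sigma_{ab}=\E\xi_a\xi_b$, which is nonpositive for $a\ne b$, set
\[
\beta=\sum_a\E\min(\xi_a^2,|\xi_a|^3)\qquad\mbox{and}\qquad\delta=-\sum_{a\ne b}\sigma_{ab}.
\]

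Goldstein and Wiroonsri \cite{GW18} used Stein's method, for which we refer to \cite{CGS11}, to obtain bounds for positively associated variables in which dependence enters only through a sum of covariances. Their counterparts for negative association read as follows in our normalization.

\begin{theorem}[\cite{Wir18}]\label{old1}
If {\rm(H)} holds with $p=1$ and $|\xi_a|\le B$ for all $a$, then $d_1(\bS,\bZ)\le5B+5.2\delta$.
\end{theorem}

\begin{theorem}[\cite{Wir18}]\label{old2}
Suppose that {\rm(H)} holds, that $|\xi_a|\le B$ for all $a$, and that $\Sigma$ is invertible. Let $M=p|\Sigma^{-1/2}|_\infty$, and split $\delta=\delta'+\delta''$ into the contributions of pairs in the same column and in different columns. If $h$ and its partial derivatives of order at most three are bounded by 1, then
\[
|\E h(\Sigma^{-1/2}\bS)-\E h(\bZ)|\le\tfrac56M^3pB+\big(\tfrac32M^3B+M^2\big)\delta'+\big(\tfrac23M^3B+M^2\big)\delta''.
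\]
\end{theorem}

More recently, Daly \cite{Dal25} obtained one dimensional $L^1$ bounds under positive or negative association without assuming boundedness. We know of no earlier bound over convex sets for negatively associated variables that is linear in $\beta+\delta$. Our main results are the next two theorems.

\begin{theorem}\label{main1}
Under {\rm(H)},
\[
d_1(\bS,\bZ)\le3.2\beta+3.4\delta\qquad\mbox{and}\qquad d_1(\bS,\bZ_\Sigma)\le3.2\beta+4.2\delta.
\]
If $|\xi_a|\le B$ for all $a$, then $\beta$ may be replaced by $pB$ in both bounds.
\end{theorem}

\begin{theorem}\label{main2}
Under {\rm(H)},
\[
\max\{d_c(\bS,\bZ),\,d_c(\bS,\bZ_\Sigma)\}\le(9+\log p)(70\beta+40\delta).
\]
\end{theorem}

\begin{remark}\rm
For $p=1$, Theorem \ref{main1} lowers both constants of Theorem \ref{old1}, and Theorem \ref{main2} is a Berry--Esseen bound of order $\beta+\delta$. Converting Theorem \ref{old1} to the Kolmogorov distance gives only the order $(B+\delta)^{1/2}$. In the setting of Theorem \ref{old2}, where $M\ge p$, Theorem \ref{main1} gives the bound $M(3.2pB+4.2\delta)$ and uses only the first derivatives of $h$. Theorem \ref{main2} needs no derivatives at all.

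Proposition \ref{sharp} and the comments after it show that, in every dimension, neither term of Theorem \ref{main1} can be reduced by more than an absolute constant factor, and neither term of Theorem \ref{main2} by more than a factor of order $\log(2p)$. We do not know whether this logarithm is needed.
\end{remark}

The obstacle to Theorem \ref{main2} is that covariance inequalities for associated variables need uniform bounds on derivatives, while the usual solution of the second order Stein equation has an unbounded Hessian near a corner of a convex set. Smoothing the set costs the logarithm of the error. Nourdin, Peccati and Yang \cite[Section 1.4]{NPY} describe this loss on Wiener space, and remove it by passing from an $L^1$ to an $L^2$ Stein discrepancy. The covariance inequalities provide only control of $L^1$ type. We therefore work with the first order equation
\begin{equation}\label{stein}
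\dv F(x)-x\cdot F(x)=h(x)-\E h(\bZ),
\end{equation}
and do not require $F$ to be a gradient; see \cite{MRRS} for the general theory of such operators. Proposition \ref{solution} constructs a solution with Lipschitz constant at most $9+\log p$ when $h$ is the indicator of any convex polyhedron.

Section \ref{proofs} contains the proofs of the two theorems and the lower bounds. Section \ref{app} applies the theorems to block sums of random fields.

\section{Proofs of main theorems}\label{proofs}

Let $\mathcal I_j=[m]\times\{j\}$ index the $j$th column, and let $\beta_j$ be its contribution to $\beta$. Put
\[
\Delta_{jl}=-\sum_{a\in\mathcal I_j}\ \sum_{b\in\mathcal I_l,\,b\ne a}\sigma_{ab},\qquad\delta_j=\sum_l\Delta_{jl},\qquad v_j=\sum_{a\in\mathcal I_j}\E\xi_a^2=1+\Delta_{jj}.
\]
For $a\in\mathcal I_j$ let $\bS^a=\bS-\xi_ae_j$, where $e_j$ is the $j$th unit vector. Throughout, $c=\sqrt{2/\pi}$, and $Z$ is a standard normal variable with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$.

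We begin with three lemmas. The first is a variant of the covariance inequality of Bulinski and Shabanovich (see \cite{BS07}) that was used in \cite{Wir18}.

\begin{lemma}\label{cov}
Fix $a$, let $\eta=(\xi_b)_{b\ne a}$, and let $\xi_a'$ be a copy of $\xi_a$ independent of the array. Let $\Psi(x,y)=\int_0^xq(t,y)\,dt$, where $q$ is bounded, measurable and $M_b$-Lipschitz in $y_b$ for each $b$. Then
\[
|\E\Psi(\xi_a,\eta)-\E\Psi(\xi_a',\eta)|\le\sum_{b\ne a}M_b|\sigma_{ab}|.
\]
In particular, for Lipschitz $g$ and bounded Lipschitz $G$,
\begin{equation}\label{cov2}
|\Cov(g(\xi_a),G(\eta))|\le\Lip(g)\Lip(G)\sum_{b\ne a}|\sigma_{ab}|.
\end{equation}
\end{lemma}

\proof By Fubini's theorem the difference of expectations is $\int\Cov(1_{\{\xi_a>t\}},q(t,\eta))\,dt$. Both functions $y\mapsto\sum_bM_by_b\pm q(t,y)$ are nondecreasing. Hence the integrand is at most $-\sum_bM_b\Cov(1_{\{\xi_a>t\}},\xi_b)$ in absolute value, and this integrates to $-\sum_bM_b\sigma_{ab}$. For \eqref{cov2} take $q(t,y)=g'(t)G(y)$. \bbox

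For $g:\R\to\R$ let $Ng=\E g(Z)$, and let
\[
\Q g(w)=\frac1{\varphi(w)}\int_{-\infty}^w(g(t)-Ng)\varphi(t)\,dt
\]
be the usual solution of $f'(w)-wf(w)=g(w)-Ng$. The first two parts of the next lemma are standard.

\begin{lemma}\label{factors}
\begin{itemize}
\item[(i)] If $|g|_\infty\le1$, then $|\Q g|_\infty\le1/c$ and $|(\Q g)'|_\infty\le2$.
\item[(ii)] If $\Lip(g)\le1$, then $|\Q g|_\infty\le1$, $|(\Q g)'|_\infty\le c$ and $|(\Q g)''|_\infty\le2$.
\item[(iii)] If $g$ is Lipschitz and $|g|_\infty\le1$, then $|\Q(g')|_\infty\le3$.
\end{itemize}
\end{lemma}

\proof Let $g_-=\E[g(Z)\mid Z<w]$ and $g_+=\E[g(Z)\mid Z>w]$. At the point $w$,
\begin{equation}\label{repr}
\Q g=\frac{\Phi\bar\Phi}{\varphi}(g_--g_+),\qquad
(\Q g)'=g-\Phi\Big(1-\frac{w\bar\Phi}{\varphi}\Big)g_--\bar\Phi\Big(1+\frac{w\Phi}{\varphi}\Big)g_+.
\end{equation}
The weights of $g_-$ and $g_+$ in the second formula sum to 1, and they are nonnegative by Mills' inequality. Also $\Phi\bar\Phi/\varphi\le\sqrt{2\pi}/4=1/(2c)$ by \cite[Lemma 2.3]{CGS11}. This proves (i).

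In (ii) we have $|g_--g_+|\le\E[Z\mid Z>w]-\E[Z\mid Z<w]=\varphi/(\Phi\bar\Phi)$. The two derivative bounds are in \cite[Lemma 2.4]{CGS11}.

For (iii), integration by parts gives $\Q(g')=g+\Q g_1$ with $g_1(t)=tg(t)$. For $w\ge0$, \eqref{repr} yields
\[
|\Q g_1(w)|\le\frac{\bar\Phi(w)}{\varphi(w)}\E|Z|+\frac{\Phi(w)}{\varphi(w)}\E[Z;Z>w]\le2,
\]
and the case $w<0$ is symmetric. \bbox

For functions on $\R^p$, let $N_j$ and $\Q_j$ denote these operators acting on $x_j$ with the other variables fixed. Stein equations with such parameters have been used to study asymptotic independence; see Tudor \cite{Tud23} and the work of Pimentel cited there.

\begin{lemma}\label{decomp}
Let $f:\R^p\to\R$ be bounded with $\Lip(f)\le1$. Fix $j$, and put $\psi=\Q_j\partial_jf$ and $f^\circ=N_j\partial_jf$. Then $f^\circ$ does not depend on $x_j$, and
\[
\partial_jf=\partial_j\psi-x_j\psi+f^\circ
\]
almost everywhere on each line parallel to $e_j$. Moreover,
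\[
|\psi|_\infty\le2,\qquad\Lip(\psi)\le3,\qquad|f^\circ|_\infty\le\min(1,|f|_\infty),\qquad\Lip(f^\circ)\le1.
\]
\end{lemma}

\proof The identity is the Stein equation in $x_j$, and Lemma \ref{factors}(i) bounds $\psi$ and $\partial_j\psi$. For $l\ne j$ the function $f(\cdot+te_l)-f$ is bounded by $|t|$, so Lemma \ref{factors}(iii) gives $|\psi(\cdot+te_l)-\psi|\le3|t|$. The bounds on $f^\circ$ follow from its definition and from $f^\circ=N_j(x_jf)$. \bbox

\noindent{\bf Proof of Theorem \ref{main1}} Let $\Lip(h)\le1$. By mollification we may take $h$ to be continuously differentiable. Put $h_j=N_{j+1}\cdots N_ph$, so that $h_p=h$ and $h_0=\E h(\bZ)$. The functions $F_j=\Q_jh_j$ satisfy $\partial_jF_j-x_jF_j=h_j-h_{j-1}$, and so $F=(F_1,\ldots,F_p)$ solves \eqref{stein}.

Fix $j$, and write $f=F_j$ and $f'=\partial_jf$. Apply part (ii) of Lemma \ref{factors} to $h_j$, and part (i) to its increments in the other variables. This gives
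\begin{equation}\label{fb}
|f|_\infty\le1,\qquad|f'|_\infty\le c,\qquad|\partial_lf|_\infty\le1/c\ \ (l\ne j),\qquad\Lip(f')\le2.
\end{equation}
Let $\bar x$ be the point of $[-c,c]$ nearest to $x$. For $a\in\mathcal I_j$, since $\E[\xi_a'f(\bS^a)]=0$,
\begin{align*}
\E[\xi_af(\bS)]-\E\xi_a^2\,\E f'(\bS)
={}&\E\big[\xi_af(\bS^a+\bar\xi_ae_j)-\xi_a'f(\bS^a+\bar\xi_a'e_j)\big]\\
&+\E\,\xi_a\big[f(\bS)-f(\bS^a+\bar\xi_ae_j)\big]\\
&+\E\,\xi_a'\big[f(\bS^a+\bar\xi_a'e_j)-f(\bS^a)-\xi_a'f'(\bS^a)\big]\\
&+\E\xi_a^2\ \E\big[f'(\bS^a)-f'(\bS)\big].
\end{align*}
Lemma \ref{cov} applies to the first term with $q(t,\eta)=f(\bS^a+\bar te_j)+t1_{\{|t|<c\}}f'(\bS^a+te_j)$. By \eqref{fb} we may take $M_b=3c$ for $b\in\mathcal I_j$, and $M_b=2c+1/c$ otherwise.

The other three terms are bounded in absolute value by
\[
c\,\E|\xi_a|(|\xi_a|-c)_+,\qquad\E|\xi_a|\big(\bar\xi_a^2+c(|\xi_a|-c)_+\big),\qquad2\,\E\xi_a^2\,\E|\bar\xi_a|\le2\,\E\big[\xi_a^2|\bar\xi_a|\big],
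\]
respectively. The last inequality holds because both factors are nondecreasing in $|\xi_a|$. The three bounds add up to $\E\lambda(|\xi_a|)$, where $\lambda(x)=3x^3$ for $x\le c$ and $\lambda(x)=4cx^2-c^2x$ for $x>c$. In both ranges $\lambda(x)\le\min(3x^3,4cx^2)\le3.2\min(x^2,x^3)$. Summing over $a\in\mathcal I_j$ gives
\[
|\E[S_jf(\bS)]-v_j\E f'(\bS)|\le3.2\beta_j+3c\Delta_{jj}+(2c+1/c)\sum_{l\ne j}\Delta_{jl}.
\]
Since $|\E[S_jf(\bS)]|\le1$ and $v_j=1+\Delta_{jj}\ge1$, it follows that
\[
|\E[f'(\bS)-S_jf(\bS)]|\le3.2\frac{\beta_j}{v_j}+(3c+1)\Delta_{jj}+(2c+1/c)\sum_{l\ne j}\Delta_{jl}.
\]
Here $3c+1<3.4$ and $2c+1/c<2.9$. Summing over $j$ and using \eqref{stein} proves the first bound.

By \eqref{stein} and Gaussian integration by parts,
\[
|\E h(\bZ_\Sigma)-\E h(\bZ)|=\Big|\sum_{j\ne l}\Sigma_{jl}\E\partial_lF_j(\bZ_\Sigma)\Big|\le\frac1c\sum_{j\ne l}\Delta_{jl}.
\]
As $1/c<1.3$, the second bound follows. Finally, $\beta_j/v_j\le B$ when the entries are bounded by $B$. \bbox

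We now prepare the proof of Theorem \ref{main2}. By a polyhedron we mean a finite intersection of closed half-spaces. In the definition of $d_c$ it is enough to take the supremum over polyhedra. Indeed, by inner regularity a convex Borel set is approximated under both laws by convex hulls of its compact subsets, and a compact convex set is a decreasing limit of polyhedra.

Write $\gamma$ for the law of $\bZ$, and set $L_p=9+\log p$ and $\|f\|=\max(|f|_\infty,\Lip(f))$.

\begin{proposition}\label{solution}
For every polyhedron $A\subset\R^p$ there is $F:\R^p\to\R^p$ such that $\|F_j\|\le L_p$ for all $j$ and
\[
\dv F(x)-x\cdot F(x)=1_A(x)-\gamma(A)\qquad\mbox{for almost every }x.
\]
\end{proposition}

\proof Write $A=\{\rho\le0\}$, where $\rho(x)=\max_k(y_k\cdot x-b_k)$ and $|y_k|_1=1$. Then $\rho$ is convex, and $\sum_j|\partial_j\rho|=1$ almost everywhere. The function $\omega=(1-e^{-p\rho_+})/p$ takes values in $[0,1/p]$, has $\Lip(\omega)\le1$, and satisfies
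\begin{equation}\label{eik}
\sum_j|\partial_j\omega|=e^{-p\rho_+}-1_A\qquad\mbox{a.e.}
\end{equation}
The main point is that the left side is the divergence of a Lipschitz field. Define
\[
G_j(x)=\inf_{t\ge0}\omega(x+te_j)-\inf_{t\ge0}\omega(x-te_j).
\]
An infimum of translates of $\omega$ is 1-Lipschitz, so $\Lip(G_j)\le2$. Also $|G_j|_\infty\le1/p$.

Consider a line parallel to $e_j$, and let $\omega_*$ be the infimum of $\omega$ on it. Because $\rho$ is convex, $\omega$ is first nonincreasing and then nondecreasing along the line, where either part may be empty. We have $G_j=\omega_*-\omega$ on the first part and $G_j=\omega-\omega_*$ on the second. Hence $\partial_jG_j=|\partial_j\omega|$ almost everywhere.

Lemma \ref{decomp}, applied to $G_j/2$, now gives
\[
|\partial_j\omega|=\partial_j\psi_j-x_j\psi_j+G_j^\circ,\qquad\|\psi_j\|\le6,\quad0\le G_j^\circ\le1/p,\quad\Lip(G_j^\circ)\le2,
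\]
where $G_j^\circ=N_j|\partial_j\omega|$. With $\psi=(\psi_1,\ldots,\psi_p)$, equation \eqref{eik} becomes
\begin{equation}\label{resid}
1_A=g-(\dv\psi-x\cdot\psi),\qquad\mbox{where}\quad g=e^{-p\rho_+}-\sum_jG_j^\circ.
\end{equation}
The remainder $g$ satisfies $|g|_\infty\le1$ and $\Lip(g)\le3p$.

For $g$ we use the generator solution of Barbour \cite{Bar90} and G\"otze \cite{Got91}. Let $s=\sqrt{1-e^{-2t}}$, $P_tg(x)=\E g(e^{-t}x+s\bZ)$ and $H=-\int_0^\infty\nabla P_tg\,dt$. Then $\dv H-x\cdot H=g-\E g(\bZ)$. With $g$ and $\partial_lg$ evaluated at $e^{-t}x+s\bZ$,
\[
\partial_jP_tg=\frac{e^{-t}}s\E[Z_jg],\qquad
\partial_l\partial_jP_tg=\frac{e^{-2t}}{s^2}\E[(Z_jZ_l-1_{\{j=l\}})g]=\frac{e^{-2t}}s\E[Z_j\partial_lg].
\]
The quantity $\E|Z_jZ_l-1_{\{j=l\}}|$ equals $2/\pi$ or $4\varphi(1)$, and both are less than 1. Since $e^{-2t}dt=s\,ds$, we obtain $|H_j|_\infty\le\pi/2$ and
\[
\Lip(H_j)\le\int_0^1\min(1/s,3p)\,ds=1+\log(3p)\le3+\log p.
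\]
By \eqref{resid}, $F=H-\psi$ satisfies $\dv F-x\cdot F=1_A-\E g(\bZ)$, and $\|F_j\|\le L_p$. Integrating the equation against $\gamma$ shows that $\E g(\bZ)=\gamma(A)$. \bbox

For an integrable random vector $\bX$ with a density, define
\[
D(\bX)=\sum_{j=1}^p\sup_{\|f\|\le1}\big|\E[\partial_jf(\bX)-X_jf(\bX)]\big|.
\]
Proposition \ref{solution} gives
\begin{equation}\label{dcD}
d_c(\bX,\bZ)\le L_pD(\bX).
\end{equation}
This inequality does not involve association. For example, suppose that $\bX$ has a Stein kernel $\tau$, so that $\E[X_jf(\bX)]=\sum_l\E[\tau_{jl}\partial_lf(\bX)]$ for bounded Lipschitz $f$. Then
\begin{equation}\label{kernel}
d_c(\bX,\bZ)\le L_p\sum_{j,l}\E|\tau_{jl}-1_{\{j=l\}}|.
\end{equation}

Next we bound $D$ for a small perturbation of $\bS$. The test functions have only one derivative, so the Taylor expansion used for Theorem \ref{main1} is not available. We use instead the random kernel of Chen and Shao \cite{CS04}, and add independent increments of zero bias type, as in \cite{Dal25}. The fluctuation of the kernel is then handled by a second application of the Stein identity.

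\begin{proposition}\label{disc}
Assume {\rm(H)} and $\beta\le1/2$. There is a random vector $\bU$ with a density, independent of the array, such that
\[
\E|\bU|_1\le2\beta\qquad\mbox{and}\qquad D(\bS+\bU)\le29\beta+18\delta.
\]
\end{proposition}

\proof Fix $j$. In this proof $W=S_j$, a prime on a function denotes $\partial_j$, and $y+t$ stands for $y+te_j$ when $y\in\R^p$ and $t\in\R$. We write $\|\cdot\|_1$ for the norm of $L^1(\R)$.

\smallskip\noindent{\it Step 1: the kernel.} Let $k_x(t)=|x|$ when $t$ lies strictly between $0$ and $-x$, and $k_x(t)=0$ otherwise. For Lipschitz $f$,
\begin{equation}\label{kid}
x\big(f(y)-f(y-x)\big)=\int f'(y+t)k_x(t)\,dt.
\end{equation}
Let $\hat x$ be the point of $[-1,1]$ nearest to $x$. With all sums taken over $a\in\mathcal I_j$, define
\[
K^*=\sum_ak_{\xi_a},\qquad\hat K=\sum_ak_{\hat\xi_a},\qquad K=\E\hat K,\qquad V=\hat K-K,\qquad\tilde V=\frac V{\max(1,\|V\|_1)},
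\]
and put $u=\int K=\sum_a\E\hat\xi_a^2$. Since $\|k_x-k_{\hat x}\|_1=x^2-\hat x^2$ and $1\le v_j\le1+\delta_j$,
\begin{equation}\label{k1}
\E\|K^*-\hat K\|_1\le\beta_j,\qquad1-\beta_j\le u\le1+\delta_j,\qquad\int|t|K(t)\,dt\le\frac{\beta_j}2.
\end{equation}
For fixed $t$, the map $x\mapsto k_{\hat x}(t)$ is monotone. The summands of $\hat K(t)$ are therefore nonpositively correlated. As $V$ vanishes outside $[-1,1]$,
\begin{equation}\label{k2}
\E\|V\|_1^2\le2\int\Var\hat K(t)\,dt\le2\sum_a\E|\hat\xi_a|^3\le2\beta_j,\qquad
\E\|V-\tilde V\|_1\le\frac{\beta_j}2.
\end{equation}
The second bound uses $\|V-\tilde V\|_1=(\|V\|_1-1)_+\le\|V\|_1^2/4$.

Let $T$ and $T'$ have density $K/u$, and be independent of each other and of the array. Then $\E|T|\le\beta_j$, because $u\ge1/2$. We shall show that $\bY=\bS+T+T'$ satisfies
\begin{equation}\label{claim}
\big|\E[Y_jf(\bY)-f'(\bY)]\big|\le29\beta_j+18\delta_j\qquad\mbox{whenever }\|f\|\le1.
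\end{equation}
This suffices. Take $\bU$ with independent coordinates, the $j$th distributed as $T+T'$. Conditionally on $(U_l)_{l\ne j}$, inequality \eqref{claim} applied to a translate of $f$ bounds the $j$th term of $D(\bS+\bU)$.

\smallskip\noindent{\it Step 2: the first expansion.} By \eqref{kid},
\[
Wf(\bS+T')=\sum_a\xi_af(\bS^a+T')+\int f'(\bS+T'+t)K^*(t)\,dt.
\]
The expectation of the sum is at most $\delta_j$ in absolute value, by \eqref{cov2}. In the integral we replace $K^*$ by $K/u+\tilde V$. By \eqref{k1} and \eqref{k2}, this changes the expectation by at most $2.5\beta_j+\delta_j$. Moreover,
\[
\E|Y_jf(\bY)-Wf(\bS+T')|\le\E|T+T'|+\E|W|\,\E|T|\le3\beta_j.
\]
Hence
\begin{equation}\label{s2}
\big|\E[Y_jf(\bY)-f'(\bY)]\big|\le5.5\beta_j+2\delta_j+|J|,\qquad J=\E\int f'(\bS+T'+t)\tilde V(t)\,dt.
\end{equation}

With $\psi$ and $f^\circ$ as in Lemma \ref{decomp}, we have $J=J_1+J_2$, where
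\[
J_1=\E\int\big[\psi'(\bS+T'+t)-(W+T'+t)\psi(\bS+T'+t)\big]\tilde V(t)\,dt,\qquad J_2=\E\Big[f^\circ(\bS)\int\tilde V\Big].
\]
Now $\int V=\sum_a(\hat\xi_a^2-\E\hat\xi_a^2)$ and $f^\circ(\bS)=f^\circ(\bS^a)$. Thus \eqref{k2} and \eqref{cov2} give
\begin{equation}\label{j2}
|J_2|\le\frac{\beta_j}2+\sum_a|\Cov(\hat\xi_a^2,f^\circ(\bS^a))|\le\frac{\beta_j}2+2\delta_j.
\end{equation}

\smallskip\noindent{\it Step 3: the second expansion.} Regard
\[
G=\int\psi(\bS+t)\tilde V(t)\,dt
\]
as a function of the entries of the array, with $K$ held fixed. It is bounded by 2. We have $\|k_{\hat x}-k_{\hat y}\|_1\le2|x-y|$, since the left side equals $|\hat x^2-\hat y^2|$ or $\hat x^2+\hat y^2$ according as the signs of $x$ and $y$ agree or differ. The radial retraction $V\mapsto\tilde V$ is 2-Lipschitz, as it is in any normed space. Therefore $G$ is Lipschitz in each entry with constant $3+2\cdot4=11$.

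Let $G^a$ and $\tilde V^a$ be the values obtained on replacing $\xi_a$ by 0. Then $\sum_a|\E[\xi_aG^a]|\le11\delta_j$ by \eqref{cov2}. Since $\|\tilde V-\tilde V^a\|_1\le2\hat\xi_a^2$,
\[
G-G^a=\int\big[\psi(\bS+t)-\psi(\bS^a+t)\big]\tilde V(t)\,dt+r_a,\qquad|r_a|\le4\hat\xi_a^2.
\]
Multiply by $\xi_a$, sum over $a$ and use \eqref{kid}. This gives
\[
\Big|\E[WG]-\E\iint\psi'(\bS+s+t)K^*(s)\tilde V(t)\,ds\,dt\Big|\le4\beta_j+11\delta_j.
\]
We replace $K^*$ successively by $\hat K$, by $K$ and by $K/u$. Because $|\psi'|\le3$ and $\|\tilde V\|_1=\min(1,\|V\|_1)$, the three errors are at most $3\beta_j$, $3\E\|V\|_1^2\le6\beta_j$ and $3(\beta_j+\delta_j)$. Hence
\begin{equation}\label{s3}
\Big|\E[WG]-\E\int\psi'(\bS+T'+t)\tilde V(t)\,dt\Big|\le16\beta_j+14\delta_j.
\end{equation}

Finally,
\[
|(W+T'+t)\psi(\bS+T'+t)-W\psi(\bS+t)|\le2|T'|+2|t|+3|W||T'|.
\]
We have $\|\tilde V\|_1\le1$ and $\E|\tilde V(t)|\le2K(t)$. So the integral of the right side against $|\tilde V(t)|\,dt$ has expectation at most $7\beta_j$. Together with \eqref{s3}, this gives $|J_1|\le23\beta_j+14\delta_j$. Combining this bound with \eqref{s2} and \eqref{j2} proves \eqref{claim}. \bbox

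To remove $\bU$ we need an analogue, for the $L^1$ norm, of the Gaussian surface area bounds of Ball and Nazarov; see \cite{Naz03}.

\begin{lemma}\label{anti}
Let $\rho(x)=\max_k(y_k\cdot x-b_k)$ be a finite maximum with $|y_k|_\infty=1$ for all $k$. Then, for $s<t$,
\[
P(s<\rho(\bZ)\le t)\le(t-s)\sqrt{2\log(2p)}\le(t-s)L_p/4.
\]
\end{lemma}

\proof Let $\rho_\epsilon$ be a mollification of $\rho$ at scale $\epsilon$, and let $\Lambda(y)=\epsilon\log\sum_j2\cosh(y_j/\epsilon)$. Both functions are smooth and convex. The field $\nu=(\nabla\Lambda)(\nabla\rho_\epsilon)$ is Lipschitz, with $|\nu|_1\le1$. Its divergence is the trace of a product of two positive semidefinite matrices, and so is nonnegative. By convexity of $\Lambda$,
\[
\nu\cdot\nabla\rho_\epsilon\ge\Lambda(\nabla\rho_\epsilon)-\Lambda(0)\ge|\nabla\rho_\epsilon|_\infty-\epsilon\log(2p).
\]
With $\chi=\min((\rho_\epsilon-s)_+,t-s)$, Gaussian integration by parts gives
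\[
\int_{\{s<\rho_\epsilon<t\}}|\nabla\rho_\epsilon|_\infty\,d\gamma-\epsilon\log(2p)\le\int\dv(\chi\nu)\,d\gamma=\int\chi\,x\cdot\nu\,d\gamma\le(t-s)\E|\bZ|_\infty.
\]
As $\epsilon\to0$, we have $\rho_\epsilon\to\rho$ uniformly and $|\nabla\rho_\epsilon|_\infty\to1$ almost everywhere. The level sets of $\rho$ are null. The first inequality therefore follows from Fatou's lemma and the bound $\E|\bZ|_\infty\le\sqrt{2\log(2p)}$. The second holds because $L_p^2-32\log(2p)=(\log p-7)^2+32(1-\log2)>0$. \bbox

\noindent{\bf Proof of Theorem \ref{main2}} We may assume that $\beta\le1/2$ and $\delta<1$, as otherwise the bound exceeds 1. Take $\bU$ from Proposition \ref{disc}. Put $e(A)=P(\bS\in A)-\gamma(A)$ and $\kappa=d_c(\bS,\bZ)$. The total variation distance between $\bZ+\bU$ and $\bZ$, with $\bU$ independent of $\bZ$, is at most $\E|\bU|_1$. So \eqref{dcD} gives, for every polyhedron $A$,
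\begin{equation}\label{avg}
|\E e(A-\bU)|=|P(\bS+\bU\in A)-P(\bZ+\bU\in A)|\le\alpha:=L_p(29\beta+18\delta)+2\beta.
\end{equation}

We finish with the classical smoothing argument (compare \cite{Got91}). Let $r=8\beta$, so that $q=P(|\bU|_1\le r)\ge3/4$ by Markov's inequality. Write $A=\{\rho\le0\}$, with $\rho$ now normalized as in Lemma \ref{anti}, and let $A_t=\{\rho\le t\}$. If $|x|_1\le r$, then
\[
A\subset A_r-x\subset A_{2r}\qquad\mbox{and}\qquad A_{-2r}\subset A_{-r}-x\subset A.
\]
For such $x$, Lemma \ref{anti} gives
\[
e(A_r-x)\ge e(A)-rL_p/2\qquad\mbox{and}\qquad e(A_{-r}-x)\le e(A)+rL_p/2.
\]
For all other $x$ we have $|e(A_{\pm r}-x)|\le\kappa$. Applying \eqref{avg} to $A_r$ and to $A_{-r}$, we find
\[
q|e(A)|\le\alpha+rL_p/2+(1-q)\kappa.
\]
Taking the supremum over $A$ and using $2q-1\ge1/2$ yields
\[
\kappa\le2\alpha+8\beta L_p\le L_p(67\beta+36\delta).
\]
Since $\delta<1$, the matrix $\Sigma$ is strictly diagonally dominant, and so $\bZ_\Sigma$ has a density. Its Stein kernel is $\Sigma$, and \eqref{kernel} gives $d_c(\bZ_\Sigma,\bZ)\le L_p\delta$. The triangle inequality completes the proof. \bbox

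We close the section with the lower bounds.

\begin{proposition}\label{sharp}
There is an absolute constant $c_0>0$ for which the following hold with $p=1$.
\begin{itemize}
\item[(i)] For each $m$ there is an array satisfying {\rm(H)} with $\delta=0$ and $\beta=m^{-1/2}$, for which $d_1(\bS,\bZ)$ and $d_c(\bS,\bZ)$ are at least $c_0\beta$.
\item[(ii)] For each sufficiently small $\epsilon>0$ there are arrays satisfying {\rm(H)} with $\delta\le\epsilon$ and $\beta$ arbitrarily small, for which both distances are at least $c_0\epsilon$.
\end{itemize}
\end{proposition}

\proof For (i), take independent symmetric variables with values $\pm m^{-1/2}$. Their sum has an atom of order $m^{-1/2}$, which bounds $d_c$ from below. It lies on a lattice of span $2m^{-1/2}$, and testing against the distance to this lattice bounds $d_1$ from below.

For (ii), let $\eta_0,\ldots,\eta_m$ be independent, where $\eta_0$ has density proportional to $e^{-\epsilon|x|}$ and the others are $\mathcal N(0,1/m)$. Independent variables with log-concave densities are negatively associated given almost any value of their sum \cite[Theorem 2.8]{JP83}. Here the conditional law is continuous in total variation as a function of that value, so we may condition on the value 0.

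Under this conditional law, $Y=\eta_1+\cdots+\eta_m$ has density proportional to $e^{-\epsilon|y|}\varphi(y)$. The variables $\eta_i-Y/m$, $i\in[m]$, are $\mathcal N(0,(m-1)/m^2)$ and independent of $Y$. Let $v=\E Y^2=1-c\epsilon+O(\epsilon^2)$ and $\xi_i=\eta_i/\sqrt v$ for $i\in[m]$. Then (H) holds, $\beta=O(m^{-1/2})$, and
\[
\delta=\sum_i\E\xi_i^2-1=(1-1/m)(1/v-1)\le\epsilon
\]
for small $\epsilon$. The law of the sum $Y/\sqrt v$ does not depend on $m$. Differentiating its density at $\epsilon=0$ gives
\[
\lim_{\epsilon\downarrow0}\frac{P(Y/\sqrt v\le t)-\Phi(t)}\epsilon=\int_{-\infty}^t\Big(\frac c2(1+w^2)-|w|\Big)\varphi(w)\,dw.
\]
The limit is continuous in $t$ and not identically zero, which proves the claim for $d_c$. Since $d_1$ is the $L^1$ distance between distribution functions when $p=1$, Fatou's lemma proves it for $d_1$. \bbox

These examples extend to every $p$. Using $p$ independent copies as columns multiplies $\beta$ and $\delta$ by $p$. It also multiplies the lower bound for $d_1$ by $p$, as one sees from test functions $\sum_jh(x_j)$. For $d_c$, pad the example with zeros and adjoin $p-1$ independent columns, each consisting of many i.i.d.\ normal entries. This preserves $\delta$ and the lower bound, and changes $\beta$ by as little as we wish. In both constructions $\Sigma=I_p$.

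\section{Applications}\label{app}

We return to the random fields of \cite[Section 3]{Wir18}. Let $\{X_\bi:\bi\in\mathbb Z^d\}$ be negatively associated and second order stationary, with $R(\bk)=\Cov(X_\bi,X_{\bi+\bk})$. For $n\ge1$ let
\[
B_\bk^n=\bk+\{0,\ldots,n-1\}^d,\qquad S_\bk^n=\sum_{\bi\in B_\bk^n}(X_\bi-\E X_\bi),\qquad A_n=n^{-d}\Var(S_\bk^n).
\]
Then $A_n=\sum_\bk R(\bk)\prod_{s=1}^d(1-|k_s|/n)_+$. Since $R(\bk)\le0$ for $\bk\ne\mathbf0$, this decreases to $A_\infty=\sum_\bk R(\bk)$. The condition $\inf_nA_n>0$ of \cite{Wir18} is therefore the same as $A_\infty>0$.

\begin{theorem}\label{field}
For such a field, suppose that $A_\infty>0$, that $\mu_3=\sup_\bi\E|X_\bi-\E X_\bi|^3<\infty$, and that
\[
R_\theta=\sum_\bk|\bk|_1^\theta|R(\bk)|<\infty\qquad\mbox{for some }\theta\in(0,1].
\]
Let $B_{\bk_1}^n,\ldots,B_{\bk_p}^n$ be disjoint, and put $\bS=(n^dA_n)^{-1/2}(S_{\bk_1}^n,\ldots,S_{\bk_p}^n)$. Then, for all $n,p\ge1$,
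\[
d_1(\bS,\bZ)\le Cp\,n^{-\theta d/(d+2\theta)}\qquad\mbox{and}\qquad d_c(\bS,\bZ)\le Cp\log(2p)\,n^{-\theta d/(d+2\theta)},
\]
where $C$ depends only on $d$, $A_\infty$, $\mu_3$ and $R_\theta$. The same bounds hold with $\bZ_\Sigma$ in place of $\bZ$.
\end{theorem}

Theorems 3.1 and 3.2 of \cite{Wir18} give the rate $n^{-d/(2d+2)}$ for bounded fields with exponentially decaying covariance, with smooth test functions in the multivariate case. For those fields we may take $\theta=1$ and obtain $n^{-d/(d+2)}$, also over convex sets. We do not claim that this exponent is optimal. For a single block and exponential decay, methods that make fuller use of the lattice can give better Kolmogorov rates; see \cite{Bul95} for positive association, and compare \cite{CW09} for negative association.

The proof uses Shao's Rosenthal inequality.

\begin{lemma}[\cite{Sha00}]\label{ros}
There is an absolute constant $C_0$ such that negatively associated mean zero variables $Y_1,\ldots,Y_k$ with finite third moments satisfy
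\[
\E\Big|\sum_iY_i\Big|^3\le C_0\Big(\Big(\sum_i\E Y_i^2\Big)^{3/2}+\sum_i\E|Y_i|^3\Big).
\]
\end{lemma}

\noindent{\bf Proof of Theorem \ref{field}} As in \cite{GW18,Wir18}, we group the variables into smaller boxes. For an integer $1\le l\le n$, partition each of the $p$ cubes into $\lfloor n/l\rfloor^d$ boxes with side lengths between $l$ and $2l$. For each box $D$ put
\[
\xi_D=(n^dA_n)^{-1/2}\sum_{\bi\in D}(X_\bi-\E X_\bi).
\]
The boxes are disjoint, so these variables satisfy (H), with one column for each cube. By Lemma \ref{ros}, $\E|\xi_D|^3\le C(l/n)^{3d/2}$. Hence $\beta\le Cp(l/n)^{d/2}$.

For each $\bk$, the number of $\bi\in D$ with $\bi+\bk\notin D$ is at most $|D|\min(1,|\bk|_1/l)\le|D|(|\bk|_1/l)^\theta$. Therefore
\[
\delta\le\frac1{n^dA_n}\sum_D\sum_{\bk}|D|\Big(\frac{|\bk|_1}l\Big)^\theta|R(\bk)|\le\frac{pR_\theta}{A_\infty l^\theta}.
\]
The choice $l=\lfloor n^{d/(d+2\theta)}\rfloor$ gives $\beta+\delta\le Cp\,n^{-\theta d/(d+2\theta)}$, and Theorems \ref{main1} and \ref{main2} apply. \bbox

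\end{document}
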